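# A Short Proof of Corrected Bias and Variance Expansions for Two Stage Estimators of Bivariate Additive Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the pointwise conditional bias and variance expansions for the two stage estimators studied by Martins-Filho and Yang (2004). The regression is bivariate and $C^2$, the design density is positive and $C^2$ on a rectangle, and the nonstochastic bandwidths have the same order in both stages. The pilot bandwidths satisfy $n(g_1g_2)^3\to\infty$. The proof uses one interchange of summation, second moments and Taylor's theorem. It confirms the variance formulas of that paper at interior points. Its bias formulas are false as printed, so we give counterexamples and prove the corrected formulas. A separate argument weakens the bandwidth condition to $n(g_1g_2)^2\to\infty$.

**Keywords and Phrases.** additive regression; two stage estimation; local linear smoother; boundary effects.

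**JEL classifications.** C14.

## 1 Introduction

Let $(Y,X,Z)$ be a random vector such that

$$E(Y|X=x,Z=z)=m(x,z)=\alpha+m_1(x)+m_2(z),\qquad V(Y|X,Z)=\sigma^2,$$

with $Em_1(X)=Em_2(Z)=0$. Stone (1985) showed that the components of such a model can be estimated at univariate rates. Linton (1997) and Kim, Linton and Hengartner (1999) proposed a marginal integration pilot followed by one backfitting step. When the pilot is undersmoothed, the result behaves like the *oracle* smoother that knows the other component.

Martins-Filho and Yang (2004), henceforth MY, consider bandwidths of the same order in both stages. Their main results, Theorems 2 and 3, expand the conditional bias and variance of the estimator of Kim et al. (2S1) and of a centered variant (2S2). Their proof obtains uniform rates from a covering argument and Bernstein's inequality. It then expands three parts of the pilot error and bounds the entries of two random matrices. We know of no shorter proof. A journal version appeared as Martins-Filho and Yang (2007). We have not checked whether it amends the statements, and all our comparisons refer to the 2004 manuscript.

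Our proof never expands the pilot. We apply the second stage weights to the pilot's smoother matrix first, and find that each observation receives weight $O_p(1/n)$ through the pilot. This gives the variance at once. It also turns the pilot's contribution to the bias into a sample average. In an average, the density estimates need to be accurate only in the mean, so no uniform rate is required. What remains is one deterministic integral.

The value of that integral differs from the one MY report. We therefore cannot prove their bias formulas as printed, and Section 3.2 shows that they are false. We prove the corrected formulas for the same estimators and to the same order of accuracy, taking the compact supports to be intervals.

Several ingredients are known. Interchanging the sums of two smoothing stages is a standard device, and the averaging of pilot noise underlies the oracle results cited above. The local linear calculation is that of Fan (1992). Internally normalized smoothers such as the pilot are studied by Jones, Davies and Park (1994) and Linton and Jacho-Chávez (2010), and averages weighted by an inverse density estimate by Delyon and Portier (2016). The boundary layer in our Lemma 1 is familiar from diffusion maps; see Coifman and Lafon (2006) and, for its integrated effect, Vaughn, Berry and Antil (2019). We use none of these results without proof.

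Section 2 defines the estimators, Section 3 states the results and Section 4 concludes. Proofs are in the appendix.

## 2 Estimators under Study

We observe a random sample $\{(y_i,x_i,z_i)\}_{i=1}^n$ and write $u_i=(x_i,z_i)$. The density of $(X,Z)$ is $f$, with marginals $f_X,f_Z$. A generic point of its support is $u=(v,w)$. For a kernel $K$, put $K_g(t)=g^{-1}K(t/g)$ and $\mathbf K(u)=K_{g_1}(v)K_{g_2}(w)$, and let

$$\hat f_X(v)=\frac1n\sum_iK_{g_1}(x_i-v),\qquad \hat f(u)=\frac1n\sum_i\mathbf K(u_i-u).$$

The pilot for $\gamma_2=\alpha+m_2$ at the sample points is $\Pi\vec y$, where

$$\Pi_{ik}=\frac1nK_{g_2}(z_k-z_i)\frac{\hat f_X(x_k)}{\hat f(u_k)}.$$

Let $s=(s_1,\dots,s_n)$ be the local linear weights at $x$, based on $x_1,\dots,x_n$, the kernel $K$ and a bandwidth $h_1$. The two estimators of $m_1(x)$ are

$$m_1^{2S1}(x)=s(I-\Pi)\vec y,\qquad m_1^{2S2}(x)=s(I-\Pi)(\vec y-\bar y\vec 1).$$

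Exchanging the regressors, with second stage bandwidth $h_2$, defines $m_2^{2S1}$ and $m_2^{2S2}$. Finally, $m^{2S1}(x,z)=\bar y+m_1^{2S1}(x)+m_2^{2S1}(z)$, and likewise for 2S2. The proof shows that all of these are well defined with probability tending to one.

## 3 Asymptotic Approximations

**Assumption 1** *$K$ is a continuous symmetric probability density that vanishes outside $[-1,1]$. We write $\mu_2=\int t^2K$ and $R_K=\int K^2$.*

**Assumption 2** *The support of $f$ is $S=S_X\times S_Z=[v_-,v_+]\times[w_-,w_+]$. On $S$, $f$ is strictly positive, and $f,m_1,m_2$ are twice continuously differentiable.*

**Assumption 3** *The bandwidths are nonstochastic and tend to zero, and $g_d$ and $h_d$ have the same order for $d=1,2$.*

These are MY's assumptions, with the supports read as intervals and $\int K=1$ made explicit. Their Lipschitz condition on $K$ is not needed. No relation between $g_1$ and $g_2$ is imposed, and we write $|g|^2=g_1^2+g_2^2$.

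### 3.1 Two Stage Estimators

Fix $x\in S_X$. Let $I_x$ be $[-1,1]$ for interior $x$, $[0,1]$ for $x=v_-$ and $[-1,0]$ for $x=v_+$. The usual local linear constants are

$$\nu_j=\int_{I_x}t^jK,\quad K^*(t)=\frac{(\nu_2-\nu_1t)K(t)}{\nu_0\nu_2-\nu_1^2},\quad \mu_2(x)=\int_{I_x}t^2K^*,\quad R_K(x)=\int_{I_x}(K^*)^2.$$

At interior points, $\mu_2(x)=\mu_2$ and $R_K(x)=R_K$. Write $E_x$ for expectation given $X=x$, and put

$$p(v,w)=f_X(v)\frac{f(x,w)}{f_X(x)},\qquad r=\frac pf,\qquad \lambda(t)=\frac{\int_{-t}^1\xi K(\xi)d\xi}{\int_{-t}^1K(\xi)d\xi},\qquad\kappa=\int_0^1\lambda(t)dt.$$

For $F$ on $S$, let

$$[F]_1=\int_{S_Z}\{F(v_+,w)-F(v_-,w)\}dw,\qquad [F]_2=\int_{S_X}\{F(v,w_+)-F(v,w_-)\}dv.$$

The bias inherited from the pilot will be

$$\begin{aligned}B_1(x;m)={}&-\frac{\mu_2}2g_2^2\,E_xm_2''(Z)-\frac{\mu_2}2g_1^2\,E_x\!\int f_X''(v)m(v,Z)\,dv\\&+\frac{\mu_2}2E_x\!\int m(v,Z)\frac{f_X(v)}{f(v,Z)}\sum_{d=1}^2g_d^2\,\partial_d^2f(v,Z)\,dv\\&+\kappa\sum_{d=1}^2g_d^2\,[mf\,\partial_dr]_d-\frac{\mu_2}2g_2^2\,[m\,\partial_2p-m_2'p]_2.\end{aligned}\tag{1}$$

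Exchanging the regressors defines $B_2(z;m)$, $\mu_2(z)$ and $R_K(z)$.

**Theorem 1** *Suppose that Assumptions 1–3 hold and $n(g_1g_2)^3\to\infty$. For every $x\in S_X$,*

$$E(m_1^{2S1}(x)-m_1(x)|\vec x,\vec z)=\frac{h_1^2}2\mu_2(x)m_1''(x)+B_1(x;m)+o_p(|g|^2),\tag{2}$$

$$V(m_1^{2S1}(x)|\vec x,\vec z)=\frac{\sigma^2R_K(x)}{nh_1f_X(x)}+o_p\Big(\frac1{nh_1}\Big).\tag{3}$$

*The symmetric statements hold for $m_2^{2S1}(z)$. For every $(x,z)\in S$,*

$$\begin{aligned}E(m^{2S1}(x,z)-m(x,z)|\vec x,\vec z)={}&\frac{h_1^2}2\mu_2(x)m_1''(x)+\frac{h_2^2}2\mu_2(z)m_2''(z)\\&+B_1(x;m)+B_2(z;m)+o_p(|g|^2),\end{aligned}\tag{4}$$

$$V(m^{2S1}(x,z)|\vec x,\vec z)=\frac{\sigma^2R_K(x)}{nh_1f_X(x)}+\frac{\sigma^2R_K(z)}{nh_2f_Z(z)}+o_p\Big(\frac1{nh_1}+\frac1{nh_2}\Big).\tag{5}$$

*All of these also hold at $(x,z)=(x_i,z_i)$, for any fixed $i$.*

*Proof* See appendix.

**Theorem 2** *Under the same conditions, the conclusions of Theorem 1 hold for 2S2, with $B_d(\cdot\,;m-\alpha)$ in place of $B_d(\cdot\,;m)$.*

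*Proof* See appendix.

**Corollary 1** *If, in addition, $X$ and $Z$ are independent, then $B_1=B_2=0$ in both theorems. Each component estimator then has the leading bias and variance of the oracle local linear estimator, without undersmoothing.*

*Proof* Here $p=f$ and $r\equiv1$, so the equivalent form (13) of $B_1$ in the appendix vanishes. The same holds for $B_2$. $\square$

### 3.2 Comparison with the Printed Formulas

At interior points, (3) and (5) are MY's variance formulas. At the endpoints the local linear constants change as usual. The first two lines of (1) contain MY's three pilot terms, but (1) differs from their expression in three ways.

(a) Derivatives in the first coordinate carry $g_1^2$, where MY have $g_2^2$.

(b) The second line has a plus sign, where MY have a minus sign. Their Corollary 1 already uses the plus sign.

(c) The third line is absent from MY. It vanishes if, for instance, $f$ has zero normal derivative on the sides of $S$ and $m_2'(w_\pm)=0$.

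Two examples show that (b) and (c) cannot be avoided. In both, $S=[0,1]^2$, $\alpha=0$, $m_1=0$, $X$ is uniform and independent of $Z$, and all bandwidths equal $g=n^{-1/7}$. MY's hypotheses hold, and by Corollary 1 the conditional bias of $m_1^{2S1}(1/2)$ is $o_p(g^2)$.

* Let $f_Z=1$ and $m_2(w)=w^2-\frac13$. The printed formula gives $-\mu_2g^2$. In (1), the third line cancels this term.
* Let $f_Z(w)=1+\frac12\cos2\pi w$ and $m_2(w)=\cos2\pi w-\frac14$. The third line of (1) is now zero, and $\int m_2''f_Z=\int m_2f_Z''=-\pi^2$. The printed formula gives $\pi^2\mu_2g^2$. With the corrected sign, the two terms cancel.

The same examples apply to 2S2.

### 3.3 The Bandwidth Condition

MY's Theorem 2 requires $n(g_1g_2)^3/|\ln g_1g_2|\to\infty$, which implies our condition. Their Theorem 3 has the exponent $2\tau+1$ in place of $3$, where $\tau$ (their $p$) is unspecified. Its proof relies on that of their Theorem 2, which suggests $\tau=1$. The next result settles the other readings and is not used in proving Theorems 1 and 2.

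**Proposition 1** *(i) Under Assumptions 1–3, Theorems 1 and 2 remain true if only $n(g_1g_2)^2\to\infty$. (ii) Both can fail when all bandwidths equal $Mn^{-1/4}$ for a constant $M$.*

*Proof* See appendix.

Part (i) covers every $\tau\ge1/2$, and also bandwidths of order $n^{-1/5}$. The bandwidths in (ii) satisfy MY's conditions for every $\tau<1/2$, so those values are not admissible.

## 4 Conclusion

Under Assumptions 1–3 and $n(g_1g_2)^2\to\infty$, the pilot does not affect the leading conditional variance of either estimator. It adds the term (1) to the bias, with $m$ centered in the case of 2S2, and this term vanishes for independent regressors. The results are pointwise and concern nonstochastic bandwidths. Data driven bandwidths are not treated.

## 5 Appendix

Put $a=g_1g_2$ and $\rho=(na)^{-1/2}$. The condition $na^3\to\infty$ says that $\rho=o(a)$, and $a\le|g|^2$. Throughout, $n$ is large and $c,C$ are positive constants.

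Let $P$ be the law of $(X,Z)$ and $P_n$ the empirical law of the $u_i$. For $F$ on $S$, $S_X$ or $S_Z$, extended by zero, $\bar F$ denotes its convolution with $\mathbf K$, $K_{g_1}$ or $K_{g_2}$ respectively.

We use one probabilistic estimate. If $\sup|\psi|\le C/a$ and $P|\psi|\le C$, then $P\psi^2\le C/a$, so

$$E(P_n\psi-P\psi)^2\le C\rho^2.\tag{6}$$

The bound persists when up to two observations are held fixed at arbitrary points of $S$, because this changes $P_n\psi$ by at most $4\sup|\psi|/n\le C\rho^2$.

**Theorem 1.** *Proof*

*Step 1: counting.* Choose an interval $J\subset(0,1)$, of length $2\delta$, on which $K\ge c$. Cut $S$ into congruent cells whose $d$th side has length between $\delta g_d/2$ and $\delta g_d$. There are at most $C/a$ cells, and each has probability of exact order $a$.

Let $A_n$ be the event that every cell holds between half and twice its expected number of observations. Chebyshev's inequality and (6), with $\psi=1_{\rm cell}/a$, give

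$$\Pr(A_n^c)\le C\rho^2/a=C/(na^2)\to0.\tag{7}$$

For each $u\in S$, one of the four rectangles $(v\pm g_1J)\times(w\pm g_2J)$ lies in $S$. It contains a cell, on which $\mathbf K(\cdot-u)\ge c/a$. Hence $\bar f\ge c$ on $S$, and on $A_n$ also $\hat f\ge c$.

Further, on $A_n$ a rectangle with sides $O(g_1)$ and $O(g_2)$ holds $O(na)$ observations, and $\hat f_X\le C$.

*Step 2: the oracle.* Let $L_j(v)=K_{h_1}(v-x)\{(v-x)/h_1\}^j$. Solving the local linear normal equations gives

$$s_i=\frac1n\sum_{j=0}^1\beta_jL_j(x_i),$$

where $(\beta_0,\beta_1)$ is the first row of the inverse of $(P_nL_{j+l})_{j,l=0}^1$. By (6), $P_nL_j\to_pf_X(x)\nu_j$. Therefore

$$(\beta_0,\beta_1)\to_p\frac{(\nu_2,-\nu_1)}{f_X(x)(\nu_0\nu_2-\nu_1^2)},\qquad\sum_i|s_i|=O_p(1).$$

Since $s$ reproduces linear functions, Taylor's theorem and (6) yield

$$\begin{aligned}s\vec m_1-m_1(x)&=\frac{h_1^2}2m_1''(x)\sum_j\beta_jP_nL_{j+2}+o_p(h_1^2)=\frac{h_1^2}2\mu_2(x)m_1''(x)+o_p(h_1^2),\\ nh_1\|s\|^2&=\sum_{j,l}\beta_j\beta_lP_n(h_1L_jL_l)\to_pR_K(x)/f_X(x).\end{aligned}\tag{8}$$

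*Step 3: the variance.* The estimator is $(s-\omega)\vec y$ with $\omega=s\Pi$. Summing over $i$ first,

$$\omega_k=\frac1n\sum_{j=0}^1\beta_j\frac{\hat f_X(x_k)\,\hat q_j(z_k)}{\hat f(u_k)},\qquad \hat q_j(w)=\frac1n\sum_iL_j(x_i)K_{g_2}(z_i-w).\tag{9}$$

The summands of $\hat q_j(w)$ are $O(1/a)$ and vanish outside a rectangle with sides $2h_1$ and $2g_2$. By Step 1, $|\hat q_j|\le C$ on $A_n$, so $\max_k|\omega_k|=O_p(1/n)$.

For any vector $e$ with $\max_k|e_k|=O_p(1/n)$, the bound $\sum|s_i|=O_p(1)$ gives

$$\|s+e\|^2=\|s\|^2+O_p(1/n).\tag{10}$$

The conditional variance is $\sigma^2\|s-\omega\|^2$, so (8) and (10) prove (3).

*Step 4: reduction of the bias to an integral.* Since $m=m_1+\gamma_2$, (9) shows that the conditional bias equals

$$s\vec m_1-m_1(x)-\sum_j\beta_jD_j,\qquad D_j=P_n\Big(m\frac{\hat f_X\hat q_j}{\hat f}\Big)-P_n(L_j\gamma_2).\tag{11}$$

Put $q_j(w)=\int L_j(v)f(v,w)dv$, $p_j(v,w)=f_X(v)q_j(w)$ and $r_j=p_j/f$. At a fixed point, $\hat f_X,\hat q_j,\hat f$ are averages covered by (6), with means $\bar f_X,\bar q_j,\bar f$. Also $\bar f_X\bar q_j=\bar p_j$. On $A_n$ the numerators below are bounded and the denominators are at least $c$, so

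$$\Big|\frac{\hat f_X\hat q_j}{\hat f}-\frac{\bar p_j}{\bar f}\Big|\le C\big(|\hat f_X-\bar f_X|+|\hat q_j-\bar q_j|+|\hat f-\bar f|\big).$$

Evaluate the right side at $u_k$ and condition on $u_k$. By (6) its expectation is at most $C\rho$, so its average over $k$ is $O_p(\rho)$. Two more applications of (6) give

$$D_j=P(m\bar p_j/\bar f)-P(L_j\gamma_2)+O_p(\rho).$$

Because $Em_1(X)=0$, we have $\int m(v,w)f_X(v)dv=\gamma_2(w)$. Hence $P(L_j\gamma_2)=\int\gamma_2q_j=\int_Smp_j$, and

$$D_j=\int_Smf\Big(\frac{\overline{fr_j}}{\bar f}-r_j\Big)+O_p(\rho).\tag{12}$$

*Step 5: evaluation.* We have $q_j(w)=\int_{I_x}t^jK(t)f(x+h_1t,w)dt$, which converges to $\nu_jf(x,\cdot)$ in $C^2(S_Z)$. Thus $r_j\to\nu_jf_X(x)r$ in $C^2(S)$.

Apply the deterministic Lemma 1 below with $\phi=mf$. Since $\rho=o(|g|^2)$ and $\sum_j\beta_j\nu_jf_X(x)\to_p1$, the term $-\sum_j\beta_jD_j$ equals

$$-\sum_{d=1}^2g_d^2\Big\{\frac{\mu_2}2\int_Sm\,(\partial_d^2p-r\,\partial_d^2f)-\kappa\,[mf\,\partial_dr]_d\Big\}\tag{13}$$

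up to $o_p(|g|^2)$. Integration by parts gives

$$\int_Sm\,\partial_2^2p=E_xm_2''(Z)+[m\,\partial_2p-m_2'p]_2.$$

The other integrals in (13) are those of (1), because $f(x,\cdot)/f_X(x)$ is the density of $Z$ given $X=x$. So (13) is $B_1(x;m)$, and (8) and (11) prove (2).

*Step 6: the sum, and sample points.* The conditional bias of $\bar y$ is $P_nm-\alpha=O_p(n^{-1/2})=o_p(a)$, which gives (4).

The weight vector of $m^{2S1}(x,z)$ is $s+\tilde s+e$, where $\tilde s$ holds the local linear weights at $z$ and $\max|e_k|=O_p(1/n)$. On $A_n$ only $O(na)$ of the products $s_i\tilde s_i$ are nonzero, and they are uniformly $O_p(1/(n^2a))$. So $\sum s_i\tilde s_i=O_p(1/n)$, and (5) follows as in (10).

Finally, condition on $u_i=(x,z)$. The argument above held at most one observation fixed in (6), which allows two. Each normalized remainder therefore tends to zero in conditional probability, for every $(x,z)$. Dominated convergence removes the conditioning. $\square$

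**Theorem 2.** *Proof* Let $b=(s-\omega)\vec1$, which is $O_p(1)$ by Step 3. The weight vector of $m_1^{2S2}(x)$ is $s-\omega-(b/n)\vec1{}'$. It differs from $s$ by entries that are uniformly $O_p(1/n)$, so (10) gives the variance. The conditional mean is

$$(s-\omega)(\vec m-\alpha\vec1)-b\,(P_nm-\alpha).$$

The first term is the conditional mean of $m_1^{2S1}(x)$ for the regression function $m-\alpha$. The second is $O_p(n^{-1/2})=o_p(a)$. Step 6 applies unchanged. $\square$

**Lemma 1** *Under Assumptions 1 and 2, let $g_1,g_2\to0$, let $\phi$ be continuous on $S$, and let $r_n\to r$ in $C^2(S)$, for any such limit $r$. Put $\Delta=\overline{fr_n}/\bar f-r_n$. Then*

$$\int_S\phi\Delta=\sum_{d=1}^2g_d^2\Big\{\frac{\mu_2}2\int_S\frac\phi f\big(\partial_d^2(fr)-r\,\partial_d^2f\big)-\kappa\,[\phi\,\partial_dr]_d\Big\}+o(|g|^2).$$

*Proof* Let $S^\circ=[v_-+g_1,v_+-g_1]\times[w_-+g_2,w_+-g_2]$. Taylor's theorem and the symmetry of $K$ give

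$$\bar F=F+\frac{\mu_2}2\sum_dg_d^2\partial_d^2F+o(|g|^2)$$

uniformly on $S^\circ$, both for $F=f$ and for $F=fr_n$, whose second derivatives are equicontinuous. Taking the quotient and integrating over $S^\circ$ gives the terms in $\mu_2$.

For $u\in S\setminus S^\circ$, let $(T_1,T_2)$ have density proportional to $K(t_1)K(t_2)$ on the set where $u+(g_1t_1,g_2t_2)\in S$. Put $U=u+(g_1T_1,g_2T_2)$. Then, uniformly in $u$,

$$\Delta(u)=\frac{E\{f(U)(r_n(U)-r_n(u))\}}{Ef(U)}=\sum_dg_d\,E(T_d)\,\partial_dr_n(u)+O(|g|^2).$$

The area of $S\setminus S^\circ$ is $O(|g|)$, so the remainder integrates to $o(|g|^2)$.

Since $S$ is a product, $E(T_d)$ depends only on the $d$th coordinate of $u$. For $0\le t\le1$, it equals $\lambda(t)$ at distance $tg_d$ from the lower endpoint and $-\lambda(t)$ at that distance from the upper endpoint. Elsewhere it is zero. Changing variables to $t$, the $d$th term contributes $-\kappa g_d^2[\phi\,\partial_dr]_d+o(g_d^2)$. $\square$

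This completes the proof of Theorems 1 and 2.

**Proposition 1.** *Proof* (i) If $na^2\to\infty$, then (7) holds and both $n^{-1/2}$ and $\rho^2$ are $o(a)$. Only the remainder in (12) needs improvement. For $u'=(v',w')$ define

$$H(u,u')=\frac{m(u)}{\bar f(u)}\Big\{\bar q_j(w)K_{g_1}(v'-v)+\bar f_X(v)L_j(v')K_{g_2}(w'-w)-\frac{\bar p_j(u)}{\bar f(u)}\mathbf K(u'-u)\Big\},$$

so that $|H|\le C/a$. Expand the quotient in Step 4 to first order. By (6),

$$P_n(m\hat f_X\hat q_j/\hat f)=P_n(m\bar p_j/\bar f)+\iint H\,dP_n(u)\,d(P_n-P)(u')+R,\qquad E|R|1_{A_n}\le C\rho^2.$$

As in Hoeffding (1948), replacing $dP_n(u)$ by $dP(u)$ leaves the error $n^{-2}\sum_{k,l}H^\circ(u_k,u_l)$, where $H^\circ$ is $H$ centered in both arguments. There are $O(n)$ terms with $k=l$ or with a fixed observation. The others have mean zero and are uncorrelated for distinct pairs $\{k,l\}$. The error therefore has $L^2$ norm at most $C\sup|H|/n\le C\rho^2$. Consequently

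$$D_j=\int_Smf\Big(\frac{\overline{fr_j}}{\bar f}-r_j\Big)+(P_n-P)\psi_j+R_j,\qquad E|R_j|1_{A_n}\le C\rho^2,\tag{14}$$

where $\psi_j=m\bar p_j/\bar f+\int H(u,\cdot)\,dP(u)-L_j\gamma_2$.

The first and third terms of $H$ integrate to bounded functions. Thus $\psi_j(u')=O(1)+L_j(v')(\tilde\gamma-\gamma_2)(w')$, with

$$\tilde\gamma(w')=\int_Sm(u)\frac{\bar f_X(v)f(u)}{\bar f(u)}K_{g_2}(w-w')\,du.$$

The fraction is bounded on $S$ and equals $f_X(v)+O(|g|^2)$ on $S^\circ$. So $\tilde\gamma-\gamma_2$ is bounded, and it is $O(|g|)$ at distance more than $2g_2$ from $w_\pm$. It follows that

$$P\psi_j^2\le C\{1+(g_2+|g|^2)/h_1\}\le C(1+g_2/g_1).$$

A fixed observation changes $P_n\psi_j$ by $O(\rho^2)$. Hence $(P_n-P)\psi_j=o_p(a(1+g_2/g_1))=o_p(|g|^2)$, as required.

(ii) Take $f=1$ on $[0,1]^2$, $m(v,w)=m_1(v)=v-\frac12$ and $x=\frac12$. The theorems would give a bias of $o_p(n^{-1/2})$.

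Here the oracle bias is zero, $r_0=1$, $r_1=0$ and $(\beta_0,\beta_1)\to_p(1,0)$. The integral in (14) vanishes. Since $\bar f=\bar f_X\bar f_Z$, we have $\tilde\gamma=\gamma_2=0$, so both $\psi_j$ are bounded. The first and third terms of $H$ cancel in the limit, so $\psi_0\to m_1$ in the interior of $S$. Therefore $\sqrt n(P_n-P)\psi_0\to_dN(0,1/12)$.

The constants in (7) and (14) do not depend on $M$. Thus $\Pr(A_n^c)\le CM^{-4}$ and $E\sqrt n|R_j|1_{A_n}\le CM^{-2}$. With probability at least $1-C/M$, both $\sqrt n|R_j|$ are then at most $1/M$. For large $M$ they cannot cancel the normal term, and by (11) the bias of 2S1 is not $o_p(n^{-1/2})$.

For 2S2, Step 4 applied to the constant function $1$ gives $b=O_p(\rho)$ on $A_n$. The two biases thus differ by $o_p(n^{-1/2})$ on $A_n$, and the same conclusion follows. $\square$
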